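\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OU}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The extremal It\^o integral under a bound on the Malliavin derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which It\^o integral has the largest exponential moments when the mean of the integrand is bounded in $L^2[0,T]$ and its Malliavin derivative is almost surely bounded in $L^2([0,T]^2)$. It is the integral of an affine function of Brownian motion. More generally, we prove a noncentral chi-square bound, with all cases of equality, for the Laplace transform of a Skorohod integral whose integrand has an almost surely bounded symmetrized derivative. For adapted integrands, an almost sure upper bound on the spectrum of this derivative already gives Bernstein's inequality with the true variance. We apply the results to Gaussian functionals, nonlinear double integrals and diffusions.
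\end{abstract}

\section{Introduction}
Let $(B_t)_{t\in[0,T]}$ be the canonical Brownian motion on the Wiener space $(\Omega,\mathcal F,P)$, with its completed filtration $(\mathcal F_t)$. For an adapted process $u$ with $\sigma^2:=E\int_0^Tu_s^2ds<\infty$, write
$$M_t=\int_0^tu_sdB_s,\qquad M^*=\sup_{0\le t\le T}M_t.$$
When $\int_0^Tu_s^2ds\le m^2$ a.s., the Gaussian tail bound for $M^*$ comes from the inequality $Ee^{\lambda M_T}\le e^{\lambda^2m^2/2}$. This is an extremal statement: among bounded integrands, the deterministic ones are the worst.

Dung \cite{Dung} showed that the bound on $u$ can be traded for a bound on its Malliavin derivative. Under the condition
\begin{equation}\label{cond}
\int_0^T\int_0^s|D_ru_s|^2drds\le c\quad a.s.,
\end{equation}
his Corollary 3.1 gives
\begin{equation}\label{dung}
P(M^*>x)\le 2\exp\left(-\frac{2x^2}{\big(\sigma+\sqrt{\sigma^2+4\sqrt c\,x}\big)^2}\right),\quad x\ge0.
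\end{equation}
We ask for the extremal statement behind this estimate: \emph{which integrand is the worst one under (\ref{cond})?} The constraint involves the whole path, so dynamic programming does not apply directly. Neither does second order Gaussian concentration, because $M_T$ need not have a second derivative.

The question has an exact answer. Put $a=\sqrt{2c}$. We show in Corollary \ref{extremal} that, if (\ref{cond}) holds and $\int_0^T(Eu_s)^2ds\le m^2$, then
\begin{equation}\label{answer}
Ee^{\lambda M_T}\le\frac1{\sqrt{1-a\lambda}}\exp\left(\frac{m^2\lambda^2}{2(1-a\lambda)}-\frac{a\lambda}2\right),\quad 0<\lambda<\frac1a.
\end{equation}
Equality holds for one such $\lambda$, and then for all, exactly when
\begin{equation}\label{worst}
u_s=h(s)\left(m+a\int_0^sh(r)dB_r\right)
\end{equation}
for a deterministic $h$ with $\int_0^Th^2(s)ds=1$. Thus the worst integrand is an affine function of Brownian motion, up to a deterministic change of time and sign. The optimal exponential decay rate of $P(M^*>x)$ under (\ref{cond}) is therefore $1/\sqrt{2c}$, whereas (\ref{dung}) gives $1/(2\sqrt c)$. For centered integrands we obtain
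\begin{equation}\label{centered}
P(M^*>x)\le\sqrt{1+2x/a}\;e^{-x/a},\quad x\ge0.
\end{equation}

Our general results depend on the derivative only through the symmetric kernel $D_ru_s+D_su_r$. Theorem \ref{main} extends (\ref{answer}) to anticipating integrands, under separate almost sure bounds on the top of the spectrum and on the Hilbert--Schmidt norm of this kernel. Theorem \ref{bern} shows that, for adapted integrands, the first bound alone yields Bernstein's inequality with the true variance $\sigma^2$. The results of \cite{Dung} also cover integrands which are only majorized by a differentiable process. Our hypotheses always bear on the integrand itself.

Exponential integrability of divergences with bounded derivative is classical, see \cite{UZ}. The strongest quantitative result that we know of is due to Chen, Chewi, Lu and Zhang \cite{CCLZ}. Improving on \cite{Nguyen}, they prove for the Skorohod integral $\delta(u)$ that
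$$\|\delta(u)\|_{L^p(\Omega)}\le\sqrt p\,\|Eu\|_{L^2[0,T]}+48p\,\|Du\|_{L^p(\Omega;L^2([0,T]^2))},\quad p\ge2,$$
and they also treat bounded derivatives by a change of variables. Their inequality allows unbounded derivatives and has the optimal order in $p$. For functions with bounded Hessian, exponential bounds with numerical constants are given in \cite{BGS}. What we add, for bounded derivatives, is the exact maximum of the Laplace transform and the maximizers. To our knowledge, neither was known for It\^o or Skorohod integrals.

The proof of Theorem \ref{main} starts from the entropy formula for the Brenier map, familiar from proofs of Talagrand's inequality \cite{Tal,CE,FU}. The new step is to divide a covariance term between the two parts of the entropy in a proportion which loses nothing. Theorem \ref{bern} uses the variational method of \cite{BD,Lehec}.

Section \ref{pre} collects the tools. Section \ref{res} contains the two theorems and examples which delimit them. Section \ref{app} gives the applications.

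\section{Preliminaries}\label{pre}
We follow \cite{Nualart} for Malliavin calculus. Let $H=L^2[0,T]$ and $B(h)=\int_0^Th\,dB$. We write $|\cdot|$ for the norm of $H$ or $\R^n$, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $\ip\cdot\cdot$ for all the corresponding inner products. Kernels in $L^2([0,T]^2)$ are identified with operators on $H$. The Skorohod integral $\delta$ is continuous from $\mathbb L^{1,2}=\mathbb D^{1,2}(H)$ to $L^2(\Omega)$, and $\delta(u)=M_T$ if $u$ is adapted. For $u\in\mathbb L^{1,2}$ we set
$$S_u(r,s)=D_ru_s+D_su_r.$$
If $u$ is adapted, then $D_ru_s=0$ for $r>s$, and so
\begin{equation}\label{tri}
\|S_u\|^2=2\int_0^T\int_0^s|D_ru_s|^2drds.
\end{equation}

For $a,b>0$, let $\K(a,b)$ be the set of symmetric operators $Q$, on $H$ or on $\R^n$, with $Q\le aI$ and $\|Q\|\le b$. This set is closed and convex, contains $0$, and is stable under $Q\mapsto\Pi Q\Pi$ for orthogonal projections $\Pi$. Define
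$$\ell(x)=-x-\ln(1-x)=x^2\int_0^1\frac{\theta\,d\theta}{1-\theta x},\quad x<1.$$
The last integral is strictly increasing in $x$. Hence, for $0<\lambda<1/a$ and $q\le a$,
\begin{equation}\label{ell}
\ell(\lambda q)\le\frac{q^2}{a^2}\,\ell(\lambda a),\quad\text{with equality only for }q\in\{0,a\}.
\end{equation}
Let $I_k$ denote the multiple Wiener--It\^o integral. If $Q\in\K(a,b)$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $q_j$, then $I_2(Q)=\sum_jq_j(B(e_j)^2-1)$. Therefore, for $0<\lambda<1/a$,
\begin{equation}\label{quad}
\ln Ee^{\lambda(B(h)+\frac12I_2(Q))}=\sum_j\left(\frac{\lambda^2\ip h{e_j}^2}{2(1-\lambda q_j)}+\frac12\ell(\lambda q_j)\right).
\end{equation}

We denote by $\gamma$ the standard Gaussian measure on $\R^n$. For functions on $\R^n$, the symbol $E$ means integration against $\gamma$. The Ornstein--Uhlenbeck semigroup $\OU_t$ is a symmetric Markov semigroup which multiplies the $k$th chaos by $e^{-kt}$. It satisfies $\nabla\OU_tf=e^{-t}\OU_t\nabla f$ for $f\in W^{1,1}(\gamma)$.

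\begin{lem}\label{brenier}
Let $\rho$ be a positive $C^\infty$ function on $\R^n$ such that $\rho\gamma$ is a probability measure with finite second moment. There is a $C^1$ map $\Theta(x)=x+w(x)$ which pushes $\gamma$ forward to $\rho\gamma$, has a symmetric positive definite Jacobian matrix, and satisfies
\begin{equation}\label{MA}
\ln\rho(\Theta)=\ip xw+\tfrac12|w|^2-\ln\det(I+\nabla w).
\end{equation}
\end{lem}
\begin{proof}
Take the Brenier map \cite{Brenier}, which is the gradient of a convex function. By Caffarelli's regularity theory, in the form given for unbounded domains in \cite{CF}, it is a $C^1$ diffeomorphism. Then (\ref{MA}) is the change of variables formula.
\end{proof}

\begin{lem}\label{doob}
Let $u$ be adapted with $\sigma<\infty$, and let $\lambda\ge0$. Then
$$P(M^*>x)\le e^{-\lambda x}Ee^{\lambda M_T}\quad\text{and}\quad Ee^{\lambda M^*}\le e\,Ee^{\lambda M_T}.$$
\end{lem}
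\begin{proof}
We may assume $Ee^{\lambda M_T}<\infty$. The first bound is Doob's maximal inequality. For the second, apply Doob's $L^p$ inequality to the submartingale $e^{\lambda M_t/p}$ and let $p\to\infty$.
\end{proof}

\section{Main results}\label{res}
We begin with a finite-dimensional inequality, which contains the main argument.

\begin{lem}\label{finite}
Let $U:\R^n\to\R^n$ be a $C^\infty$ map in $W^{1,2}(\gamma)$ such that $S:=\nabla U+\nabla U^{\top}$ takes its values in $\K(1,b)$. Put $F=\ip xU-\dv U$. For $0<\lambda<1$ and $\kappa=\sqrt{1-\lambda}$, we have
$$\ln Ee^{\lambda F}\le\frac{\lambda^2|EU|^2}{2(1-\lambda)}+\frac{b^2}2\ell(\lambda)-\frac{(1-\kappa)^2}4\big(b^2-\|ES\|^2\big).$$
\end{lem}
\begin{proof}
\emph{Step 1: transport to the tilted measure.} Integrating $S$ along a segment gives
\begin{equation}\label{mono}
-\tfrac b2|x-y|^2\le\ip{U(x)-U(y)}{x-y}\le\tfrac12|x-y|^2.
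\end{equation}
Take $y=0$, then take $y$ to be a coordinate vector, and subtract. This shows that $|U(x)|\le C(1+|x|^2)$. Since $\dv U=\frac12\tr S$ is bounded, $F$ has polynomial growth and $F(x)\le\frac12|x|^2+C(1+|x|)$. So $Z:=Ee^{\lambda F}$ is finite and, with $\rho=e^{\lambda F}/Z$, the measure $\rho\gamma$ has moments of all orders. Let $\Theta=x+w$ be given by Lemma \ref{brenier} and put $A=\nabla w$. The functions $w$, $U(\Theta)$ and $F(\Theta)$ belong to $L^2(\gamma)$.

If $V\in L^2(\gamma)$ is a $C^1$ vector field whose divergence is nonnegative or integrable, then
\begin{equation}\label{ibp}
E\dv V=E\ip xV.
\end{equation}
To see this, integrate by parts with $\chi(x/N)V(x)$, where $\chi$ is a smooth radially nonincreasing cutoff, and let $N\to\infty$ by monotone or dominated convergence.

Taking $V=\Theta$ shows that the positive matrix $I+A$ has integrable trace. Hence $A\in L^1(\gamma)$ and $E\ip xw=E\tr A$. Next take $V=U(\Theta)$. Since $A$ is symmetric, $\dv V=\frac12\ip{S(\Theta)}{I+A}$, which is integrable. So (\ref{ibp}) gives
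$$EF(\Theta)=E\big[\ip{x+w}{U(\Theta)}-\tfrac12\tr S(\Theta)\big]=E\big[\ip{U(\Theta)}w+\tfrac12\ip{S(\Theta)}A\big].$$
Now integrate the identity $\ln Z=\lambda F(\Theta)-\ln\rho(\Theta)$, using (\ref{MA}). By (\ref{mono}) we have $\ip{U(\Theta)}w\le\ip Uw+\frac12|w|^2$, and therefore
\begin{equation}\label{start}
\ln Z\le E\Big[\lambda\ip Uw+\frac\lambda2\ip{S(\Theta)}A-\frac{\kappa^2}2|w|^2-\Psi(A)\Big].
\end{equation}
Here $\Psi(A):=\tr A-\ln\det(I+A)$, which is integrable by (\ref{MA}).

\emph{Step 2: two ways to treat the covariance.} Let $J=2E\ip{U-EU}w$, and let a subscript $k$ denote projection on the $k$th chaos. The field
$$z=\int_0^\infty\OU_t(w-Ew)dt=\sum_{k\ge1}\frac{w_k}k$$
belongs to $W^{1,2}(\gamma)$. As $w\in W^{1,1}(\gamma)$, we have $\nabla z=\int_0^\infty e^{-t}\OU_tA\,dt$ in $L^1(\gamma)$. In particular $\nabla z$ is symmetric. From $E\ip{\nabla U_k}{\nabla w_k}=kE\ip{U_k}{w_k}$ we get
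$$J=2E\ip{\nabla U}{\nabla z}=E\ip S{\nabla z}.$$
Since $S$ is bounded and $\OU_t$ is symmetric, it follows that
\begin{equation}\label{J1}
J=E\ip{\bar S}A,\qquad\text{where }\bar S:=\int_0^\infty e^{-t}\OU_tS\,dt\in\K(1,b).
\end{equation}
We also have $J=\sum_{k\ge1}k^{-1}E\ip{S_{k-1}}{\nabla w_k}$, with $E\|\nabla w_k\|^2=kE|w_k|^2$ and
$$\sum_{k\ge1}\frac1kE\|S_{k-1}\|^2\le\frac{\|ES\|^2+E\|S\|^2}2\le\frac{\|ES\|^2+b^2}2=:\bar b^{\,2}.$$
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{J2}
J\le\bar b\,\big(E|w-Ew|^2\big)^{1/2}.
\end{equation}

\emph{Step 3: the splitting.} In (\ref{start}), write $\lambda E\ip Uw=\lambda\ip{EU}{Ew}+\frac\lambda2J$ and
$$\frac\lambda2J=\kappa(1-\kappa)J+\frac{(1-\kappa)^2}2J.$$
Use (\ref{J1}) for the last term, and set
$$R=\frac{1-\kappa}2\,\bar S+\frac{1+\kappa}2\,S(\Theta).$$
By convexity, $R\in\K(1,b)$. The inequality (\ref{start}) becomes
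\begin{align*}
\ln Z\le{}&\Big(\lambda\ip{EU}{Ew}-\frac{\kappa^2}2|Ew|^2\Big)+\Big(\kappa(1-\kappa)J-\frac{\kappa^2}2E|w-Ew|^2\Big)\\
&+E\big[(1-\kappa)\ip RA-\Psi(A)\big].
\end{align*}
The first term is at most $\lambda^2|EU|^2/(2\kappa^2)$. By (\ref{J2}), the second is at most $(1-\kappa)^2\bar b^{\,2}/2$. For the third, put $Q=(1-\kappa)R$ and apply $\ln\det N\le\tr N-n$ to the positive definite matrix $N=(I-Q)^{1/2}(I+A)(I-Q)^{1/2}$. Together with (\ref{ell}), this gives
$$\ip QA-\Psi(A)\le-\tr Q-\ln\det(I-Q)=\tr\ell(Q)\le b^2\ell(1-\kappa).$$
We have proved that
$$\ln Z\le\frac{\lambda^2|EU|^2}{2\kappa^2}+b^2\Big(\frac{(1-\kappa)^2}2+\ell(1-\kappa)\Big)-\frac{(1-\kappa)^2}4\big(b^2-\|ES\|^2\big).$$
Finally, $\frac12(1-\kappa)^2+\ell(1-\kappa)=\frac12(\kappa^2-1)-\ln\kappa=\frac12\ell(\lambda)$.
\end{proof}

\begin{thm}\label{main}
Let $a,b>0$, and let $u\in\mathbb L^{1,2}$, not necessarily adapted, satisfy
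\begin{equation}\label{hyp}
S_u\le aI\quad\text{and}\quad\|S_u\|\le b\quad a.s.
\end{equation}
Put $m=|Eu|$. Then, for $0<\lambda<1/a$,
\begin{equation}\label{laplace}
\ln Ee^{\lambda\delta(u)}\le\Lambda(\lambda):=\frac{m^2\lambda^2}{2(1-a\lambda)}+\frac{b^2}{2a^2}\,\ell(a\lambda).
\end{equation}
Equality holds for one such $\lambda$, and then for all, if and only if $d=b^2/a^2$ is an integer and $S_u=a\Pi$ a.s., where $\Pi$ is a deterministic orthogonal projection of rank $d$ whose range contains $Eu$.
\end{thm}
\begin{proof}
Replacing $u$ by $u/a$, we may assume $a=1$. Fix an orthonormal basis $(e_i)$ of $H$. Let $\Pi_n$ be the projection on the span of $e_1,\dots,e_n$, let $G^n=(B(e_1),\dots,B(e_n))$, and set
$$u^n=\OU_{1/n}E[\Pi_nu\,|\,G^n].$$
Each of the three operations is a contraction of $\mathbb L^{1,2}$ and converges strongly to the identity. So $u^n\to u$ in $\mathbb L^{1,2}$. Moreover,
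$$S_{u^n}=e^{-1/n}\OU_{1/n}E[\Pi_nS_u\Pi_n\,|\,G^n]\in\K(1,b)\quad a.s.$$
We can write $u^n=\sum_{i\le n}U_i(G^n)e_i$ with a smooth field $U\in W^{1,2}(\gamma)$. By continuity, $\nabla U+\nabla U^\top\in\K(1,b)$ everywhere. Thus Lemma \ref{finite} applies, with $F(G^n)=\delta(u^n)$.

As $n\to\infty$, we have $Eu^n\to Eu$, $ES_{u^n}\to ES_u$ and, along a subsequence, $\delta(u^n)\to\delta(u)$ a.s. Fatou's lemma gives
\begin{equation}\label{deficit}
\ln Ee^{\lambda\delta(u)}\le\Lambda(\lambda)-\frac{(1-\sqrt{1-\lambda})^2}4\big(b^2-\|ES_u\|^2\big).
\end{equation}
This proves (\ref{laplace}), because
$$b^2-\|ES_u\|^2=\big(b^2-E\|S_u\|^2\big)+E\|S_u-ES_u\|^2\ge0.$$
It also shows that equality forces $S_u$ to be a deterministic operator $Q$ with $\|Q\|=b$.

Suppose then that $S_u=Q$ is such an operator, and expand $u_s=\sum_{k\ge0}I_k(f_k(\cdot\,;s))$. We have
$$S_u(r,s)=\sum_{k\ge1}kI_{k-1}\big(f_k(\cdot,r;s)+f_k(\cdot,s;r)\big).$$
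For $k\ge2$, the kernel $f_k$ is therefore antisymmetric in its last two variables, so its full symmetrization $\tilde f_k$ vanishes. Also $\tilde f_1=Q/2$. Hence
$$\delta(u)=\sum_{k\ge0}I_{k+1}(\tilde f_k)=B(Eu)+\tfrac12I_2(Q).$$
Compare (\ref{quad}) with $\Lambda(\lambda)$ term by term, using (\ref{ell}). They are equal if and only if every eigenvalue of $Q$ is $0$ or $1$ and $Eu$ lies in the eigenspace of $1$. This is the stated condition.
\end{proof}

\begin{rem}
When $d$ is an integer, $\Lambda$ is the logarithmic Laplace transform of $mG_1+\frac a2\sum_{j\le d}(G_j^2-1)$, where the $G_j$ are independent standard Gaussian variables. This is a centered multiple of a noncentral chi-square variable with $d$ degrees of freedom. It is attained by the adapted integrand
$$u_s=me_1(s)+a\sum_{j\le d}e_j(s)\int_0^se_j\,dB.$$
So, for integer $d$, anticipation does not increase the maximum.
\end{rem}

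\begin{cor}\label{tail}
Let $u$ be adapted and satisfy the hypotheses of Theorem \ref{main}. For $x\ge0$, let $y\ge0$ solve $m^2y^2+(2m^2+b^2)y=2ax$. Then
$$P(M^*>x)\le(1+y)^{\frac{b^2}{2a^2}}\exp\left(-\frac{m^2y^2+b^2y}{2a^2}\right).$$
Without adaptedness, the same bound holds for $P(\delta(u)>x)$.
\end{cor}
\begin{proof}
By Lemma \ref{doob} or Markov's inequality, the probability is at most $e^{\Lambda(\lambda)-\lambda x}$. Choose $a\lambda=y/(1+y)$.
\end{proof}

We can now answer the question of the introduction.

\begin{cor}\label{extremal}
Let $m\ge0$, $c>0$, $a=\sqrt{2c}$ and $0<\lambda<1/a$. Consider all adapted $u\in\mathbb L^{1,2}$ which satisfy (\ref{cond}) and $|Eu|\le m$.

\noindent(i) The maximum of $Ee^{\lambda M_T}$ over this class is the right hand side of (\ref{answer}). The maximizers are exactly the processes (\ref{worst}).

\noindent(ii) The supremum of $Ee^{\lambda M^*}$ over this class lies between that maximum and $e$ times that maximum.

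\noindent(iii) If $m=0$, then (\ref{centered}) holds.
\end{cor}
\begin{proof}
By (\ref{tri}), $\|S_u\|\le a$, so (\ref{hyp}) holds with $b=a$. Since $\Lambda$ increases strictly with $m$, Theorem \ref{main} gives (\ref{answer}). Equality holds exactly when $S_u=a\,h\otimes h$ and $Eu=mh$ for a unit vector $h$. For adapted $u$, the first condition says that $D_ru_s=ah(r)h(s)$ for $r<s$. By the Clark--Ocone formula, the two conditions together are equivalent to (\ref{worst}). Part (ii) follows from Lemma \ref{doob}, and part (iii) from Corollary \ref{tail}.
\end{proof}

\begin{rem}
For the process (\ref{worst}) we have $M_T=mB(h)+\frac a2(B(h)^2-1)$. Hence $Ee^{M_T/a}=\infty$, and the decay rate $1/a$ cannot be improved. When $m=0$, this example has $P(M_T>x)\sim Cx^{-1/2}e^{-x/a}$. Thus (\ref{centered}) is within a factor $O(x)$ of the best possible tail bound. We do not determine the optimal power of $x$.
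\end{rem}

For adapted integrands, the Hilbert--Schmidt bound can be dropped if the mean is replaced by the variance. For $h\in H$, let $\tau_h\omega=\omega+\int_0^\cdot h(s)ds$ be the Cameron--Martin shift.

\begin{thm}\label{bern}
Let $u$ be adapted with $0<\sigma<\infty$, and let $a\ge0$. Assume that, for each $h\in H$,
\begin{equation}\label{onesided}
\ip{u\circ\tau_h-u}h\le\frac a2|h|^2\quad a.s.
\end{equation}
This holds in particular if $u\in\mathbb L^{1,2}$ and $S_u\le aI$ a.s. Then
\begin{equation}\label{bl}
\ln Ee^{\lambda M_T}\le\frac{\sigma^2\lambda^2}{2(1-a\lambda)},\quad\lambda\ge0,\ a\lambda<1,
\end{equation}
and
\begin{equation}\label{bt}
P(M^*>x)\le\exp\left(-\frac{2x^2}{\big(\sigma+\sqrt{\sigma^2+2ax}\big)^2}\right),\quad x\ge0.
\end{equation}
\end{thm}
\begin{proof}
We first check the sufficient condition. For $Y\in\mathbb D^{1,2}$,
$$Y\circ\tau_h-Y=\int_0^1\ip{DY}h\circ\tau_{\theta h}\,d\theta\quad a.s.$$
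This is clear for smooth $Y$. It extends by density, since $E|X\circ\tau_{\theta h}|\le e^{|h|^2/2}(EX^2)^{1/2}$ for $X\in L^2(\Omega)$. For $Y=\ip uh$ we have $\ip{DY}h=\frac12\ip{S_uh}h$, so $S_u\le aI$ implies (\ref{onesided}).

Let $K$ be the right hand side of (\ref{bl}). We claim that every probability density $\rho\in L^2(\Omega)$ satisfies
\begin{equation}\label{dual}
\lambda E[\rho M_T]-E[\rho\ln\rho]\le K.
\end{equation}
The left hand side is continuous in $\rho$ for the $L^2$ norm, so it suffices to treat a dense set of densities.

The densities $f(B_{t_1},\dots,B_{t_n})$ with $f\in C_b^\infty$ and $\inf f>0$ are dense. By the Clark--Ocone formula, each has the form
$$\rho=\mathcal E(v):=\exp\Big(\int_0^Tv_sdB_s-\frac12|v|^2\Big),$$
where $v_s=E[D_s\rho|\mathcal F_s]/E[\rho|\mathcal F_s]$ is bounded. Approximate $v$ in $L^2(\Omega\times[0,T])$ by uniformly bounded adapted step processes $v^n$, each taking finitely many values in $H$. The variables $\mathcal E(v^n)$ are bounded in $L^4$ and converge to $\mathcal E(v)$ in probability, hence in $L^2$. So we may assume that $\rho=\mathcal E(v)$, where $v$ is such a step process.

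Under $\mu=\rho P$, the process $W=B-\int_0^\cdot v_sds$ is a Brownian motion. With $r^2=E_\mu|v|^2$, we have $E[\rho\ln\rho]=r^2/2$. Since $E_\mu|u|\le\sigma(E\rho^2)^{1/2}<\infty$, the Burkholder--Davis--Gundy inequality shows that $\int u\,dW$ is a $\mu$-martingale. Thus $E_\mu M_T=E_\mu\ip uv$.

Regard $u$ as a Borel map from $\Omega$ to $H$. On each of the finitely many events $\{v=h\}$ we have $W=\tau_{-h}\omega$. Applying (\ref{onesided}) with $-h$ gives
$$\ip uv\le\ip{u(W)}v+\frac a2|v|^2\quad a.s.$$
The law of $W$ under $\mu$ is $P$, so $E_\mu|u(W)|^2=\sigma^2$. The left hand side of (\ref{dual}) is therefore at most
$$\lambda\sigma r-\frac{1-a\lambda}2r^2\le K,$$
which proves the claim.

Choose $\rho$ proportional to $e^{\lambda M_T}\mathbf 1_{\{M_T\le N\}}$ in (\ref{dual}) and let $N\to\infty$. This gives (\ref{bl}). To obtain (\ref{bt}), write $x=\sigma y+ay^2/2$ with $y\ge0$, and use Lemma \ref{doob} with $\lambda=y/(\sigma+ay)$. The resulting bound is $e^{-y^2/2}$.
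\end{proof}

\begin{rem}
(i) Under (\ref{cond}) we may take $a=\sqrt{2c}$. Then (\ref{bt}) removes the factor $2$ from (\ref{dung}) and replaces $4\sqrt c$ by $2\sqrt{2c}$. For the process (\ref{worst}) and any $0<\lambda<1/a$, the ratio of the two sides of (\ref{bl}) tends to $1$ as $m\to\infty$.

(ii) For $a=0$ we get $P(M^*>x)\le e^{-x^2/(2\sigma^2)}$. This is the classical bound, with the mean of the quadratic variation in place of its essential supremum. It is an analogue for stochastic integrals of the variance-sensitive Gaussian inequalities of \cite{PV,Dung2}.

(iii) Adaptedness is essential, as the example of \cite[Theorem 1.1]{Nguyen} shows after a change of sign. For $T=1$ and $u_s=-((B_1\vee0)\wedge1)^{3/4}$, we have $S_u\le0$. But $\delta(u)=\frac34B_1^{-1/4}-B_1^{7/4}$ on $\{0<B_1<1\}$, so $Ee^{\lambda\delta(u)}=\infty$ for every $\lambda>0$.
\end{rem}

The adapted maximizers in Theorem \ref{main} satisfy $b^2=2(\sigma^2-m^2)$. One might hope to merge the two theorems by substituting $2(\sigma^2-m^2)$ for $b^2$ in (\ref{laplace}). The next example rules this out.

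\begin{exam}
When $m=0$, the proposed inequality would imply $EM_T^3\le2aEM_T^2$, by expansion at $\lambda=0$. Let $T=1$. Let $\phi$ be smooth, odd, nonincreasing and nonconstant, with $\phi'$ supported in $[-\frac12,\frac12]$. For small $\varepsilon,\eta>0$, put
$$u_s=B_s+\eta z_s,\qquad z_s=\varepsilon^{-1}\phi(B_{1-\varepsilon})\mathbf 1_{(1-\varepsilon,1]}(s).$$
Then $u$ is adapted, $Eu=0$, and $S_u=\mathbf 1\otimes\mathbf 1+\eta S_z$. The norm $\|S_z\|$ is bounded, and $\ip{S_z\mathbf 1}{\mathbf 1}=2(1-\varepsilon)\phi'(B_{1-\varepsilon})\le0$. For a unit vector $h$ with component $h^\perp$ orthogonal to $\mathbf 1$, it follows that
$$\ip{S_uh}h\le1-|h^\perp|^2+3\eta\|S_z\|\,|h^\perp|\le1+C_\varepsilon\eta^2=:a.$$
The variable $N=(B_1^2-1)/2$ satisfies $EN^3=2EN^2$. By the duality between $D$ and $\delta$,
\begin{align*}
EM_1^3-2aEM_1^2&=\eta E[(3N^2-4N)\delta(z)]+O(\eta^2)\\
&=\eta E[(3B_1^3-7B_1)\phi(B_{1-\varepsilon})]+O(\eta^2).
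\end{align*}
As $\varepsilon\to0$, the last expectation tends to $E[(3B_1^2-1)\phi'(B_1)]>0$. Fixing a small $\varepsilon$ and then a small $\eta$, we obtain $EM_1^3>2aEM_1^2$.
\end{exam}

\section{Applications}\label{app}
We return to the three settings considered in \cite{Dung}.

\subsection{Gaussian functionals}
Theorem \ref{main} applies to vector fields $U\in W^{1,2}(\gamma)$ on $\R^n$ through $u=\sum_iU_i(G^n)e_i$. Proposition 4.1 of \cite{Dung} uses the Clark--Ocone integrand and needs the supremum of each entry of the Hessian. An anticipating integrand lets us work with the Hessian as a whole.

\begin{prop}
Let $f\in C^2(\R^n)$ satisfy $\nabla^2f\le aI$ and $\|\nabla^2f\|\le b$ everywhere, with $a,b>0$. Put $m=|E\nabla f|$. Then $\ln Ee^{\lambda(f-Ef)}\le\Lambda(\lambda)$ for $0<\lambda<1/a$. In particular, if $E\nabla f=0$ and $\|\nabla^2f\|\le1$, then
$$\gamma(f-Ef>x)\le\sqrt{1+2x}\;e^{-x},\quad x\ge0.$$
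\end{prop}
\begin{proof}
The field $U=\int_0^\infty e^{-t}\OU_t\nabla f\,dt$ satisfies $\ip xU-\dv U=f-Ef$ and $EU=E\nabla f$. Moreover,
$$\nabla U+\nabla U^\top=\int_0^\infty2e^{-2t}\OU_t\nabla^2f\,dt\in\K(a,b).$$
Apply Theorem \ref{main} and Corollary \ref{tail}.
\end{proof}

The dual form of Theorem \ref{main} is an inequality of Pinsker type. For a probability measure $\mu$ on $\R^n$ with finite second moment, define the Stein discrepancy
$$\Delta(\mu)=\sup\Big\{\int\big(\ip xU-\dv U\big)d\mu:\ U\in C^1(\R^n;\R^n),\ \|\nabla U\|\le1\Big\}.$$
Ledoux, Nourdin and Peccati \cite{LNP} bound the entropy from above by means of the Fisher information and an $L^2$ version of $\Delta$. The following bound goes in the other direction.

\begin{prop}
If $\mu$ is centered and has finite relative entropy $\mathcal H(\mu|\gamma)$, then
$$\Delta(\mu)-\ln(1+\Delta(\mu))\le2\mathcal H(\mu|\gamma).$$
Equality holds for $\mu=N(0,I+t\,h\otimes h)$ with $t\ge0$ and $|h|=1$.
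\end{prop}
\begin{proof}
Finite entropy implies a finite second moment. Since $\mu$ is centered, we may restrict the supremum to fields with $EU=0$. The entropy inequality and (\ref{laplace}), with $m=0$ and $a=b=2$, give
$$\lambda\Delta\le\mathcal H+\tfrac12\ell(2\lambda),\quad 0\le\lambda<\tfrac12.$$
So $\Delta$ is finite, and we choose $2\lambda=\Delta/(1+\Delta)$. In the Gaussian example, $2\mathcal H=t-\ln(1+t)$, while $U(x)=\ip xhh$ shows that $\Delta\ge t$.
\end{proof}

\subsection{Supremum of nonlinear double integrals}
Let $g\in L^2([0,T]^2)$ be symmetric and nonzero. Put $b=\|g\|$, and let $a$ be the operator norm of the kernel $|g(s,r)|$. We insert a nonlinearity between the two integrations of a double Wiener--It\^o integral, so that (\ref{quad}) is no longer available.

\begin{prop}
For every odd $1$-Lipschitz function $\phi$ and every $x\ge0$,
$$P\left(\sup_{0\le t\le T}\int_0^t\phi\Big(\int_0^sg(s,r)dB_r\Big)dB_s>x\right)\le\Big(1+\frac{2ax}{b^2}\Big)^{\frac{b^2}{2a^2}}e^{-x/a}.$$
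\end{prop}
\begin{proof}
The integrand $u$ is centered because $\phi$ is odd. The chain rule for Lipschitz functions gives $|S_u(r,s)|\le|g(r,s)|$, so (\ref{hyp}) holds. Apply Corollary \ref{tail} with $m=0$.
\end{proof}
If $g\ge0$, then $a$ is the largest eigenvalue of $g$, and (\ref{quad}) shows that the rate $1/a$ is attained for $\phi(x)=x$.

\subsection{Dissipative diffusions and the Cox--Ingersoll--Ross process}
Let $\beta$ be a continuous function on an open interval such that, for some $\alpha\ge0$,
$$(\beta(y)-\beta(y'))(y-y')\le-\alpha(y-y')^2.$$
Suppose that $Y_t=y_0+\int_0^t\beta(Y_s)ds+B_t$ has a strong solution which stays in that interval, and that $\sigma^2=E\int_0^TY_s^2ds$ is finite.

\begin{prop}
The martingale $M_t=\int_0^tY_sdB_s$ satisfies
$$P\Big(\inf_{0\le t\le T}M_t<-x\Big)\le e^{-\frac{x^2}{2\sigma^2}},\quad x\ge0.$$
If $\alpha>0$, it also satisfies (\ref{bt}) with $a=2/\alpha$.
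\end{prop}
\begin{proof}
Fix $h\in H$ and put $\xi=Y\circ\tau_h-Y$. By the Cameron--Martin theorem, almost surely $\xi_0=0$ and $\xi'=\beta(Y+\xi)-\beta(Y)+h$. Multiplying by $\xi$ and integrating, we get
$$\ip\xi h\ge\tfrac12\xi_T^2+\alpha|\xi|^2\ge0.$$
So $-Y$ satisfies (\ref{onesided}) with $a=0$. If $\alpha>0$, the same inequality gives $|\xi|\le|h|/\alpha$, and hence $\ip\xi h\le|h|^2/\alpha$. Both claims now follow from Theorem \ref{bern}.
\end{proof}

Consider for instance $dX_t=(p-qX_t)dt+\nu\sqrt{X_t}\,dB_t$, with constants $X_0,p,q,\nu>0$ and $2p>\nu^2$. The positive process $Y=2\sqrt X/\nu$ has drift
$$\beta(y)=\frac{4p-\nu^2}{2\nu^2y}-\frac q2\,y,$$
so we can take $\alpha=q/2$. The martingale part $\nu\int_0^t\sqrt{X_s}\,dB_s$ of $X$ thus has a Gaussian lower tail bound with its true variance $\nu^2\int_0^TEX_s\,ds$. It satisfies (\ref{bt}) with the same variance and with $a=2\nu^2/q$, which does not depend on $T$.

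\end{document}
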